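# Escape to Infinity in the Hessian-Gradient Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract—** An optimizer inside a feedback loop must reach a solution on time, often from an initial state that the designer does not choose. In the control-centric framework of Mudrik *et al.*, the Hessian-gradient dynamics (HGD) need weaker pointwise hypotheses than the Newton and gradient dynamics. This paper asks whether HGD also converge whenever the other two do, and shows that they do not. We construct a real-analytic, strictly monotone, Lipschitz mapping on $\mathbb R^3$, and a strictly convex-concave minimax problem, on which the Newton and gradient dynamics converge from every initial condition while HGD escape to infinity in finite time from an open set. We then show that escape is impossible for monotone problems in the plane, for gradient mappings, and for data definable in an o-minimal structure. The analysis extends to the smoothed Fischer–Burmeister encoding of constraints. It removes the framework's restriction on the initial residual for strongly convex programs, and for definable minimax and generalized Nash equilibrium problems, without changing the dynamics.

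**Index Terms—** Lyapunov methods; Hamiltonian gradient descent; monotone operators; finite escape time; constrained optimization; prescribed-time convergence.

## I. Introduction

Continuous-time optimizers increasingly serve as components of control systems, where a solution is needed by a deadline. Mudrik, Kaminer, Kragelund, and Clark [1] design them by encoding the optimality conditions in a stationarity mapping $S$ and forcing the optimization Lyapunov function (OLF) $V=\frac12\|S\|^2$ to follow a chosen decay law. They give three realizations. The gradient dynamics (GD) need the symmetric part of $\nabla S$ to be positive definite, the Newton dynamics (ND) need $\nabla S$ to be invertible, and the Hessian-gradient dynamics (HGD) need only $\nabla V\ne0$ away from the solutions. All theorems of [1] use HGD.

This ordering describes where each feedback is defined. It does not say whether a trajectory survives until $V$ reaches zero. We therefore ask: *must HGD converge on a problem where ND and GD converge from every initial condition?*

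Earlier analyses exclude escape by hypothesis. Up to a change of time, HGD are the continuous form of Hamiltonian gradient descent [3]. Abernethy, Lai, and Wibisono [4] prove its linear convergence under conditions that bound the singular values of $\nabla S$ uniformly from below. For general monotone $S$, Gorbunov, Loizou, and Gidel [5] show that $V$ can be nonconvex, and they bound $\|\nabla V\|$, which can also tend to zero along a divergent path. For nonlinear convex constraints, [1] and its sequel [2] require $V(z(0))<c^*$, where $c^*$ is a threshold below which sublevel sets are compact. The global constrained results of [1] need affine constraints of full row rank. Other recent Fischer–Burmeister designs use different dynamics, namely proportional-integral feedback [6], shown to converge globally for affine constraints, and sliding modes [7].

The main contribution of this paper is a negative answer to the question, in the smallest possible dimension, together with conditions under which the answer is positive (Table I). None of these conditions requires compact sublevel sets or a Łojasiewicz inequality.

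**Table I.** Reach of HGD with the quadratic OLF.

| Problem | Guarantee in [1] | This paper |
|---|---|---|
| Monotone $S$, invertible $\nabla S$, $N\ge3$ | local | **escape is possible** |
| Same, but planar, a gradient, or definable | local | **global** |
| Strongly convex program, bounded feasible set | $V(z(0))<c^*$ | **global** |
| Strongly monotone constrained minimax or generalized Nash equilibrium (GNE) problem | $V(z(0))<c^*$, bounded feasible set | **global for definable data**, bounded or not |

The counterexample traps trajectories in a spiral valley, a classical device for gradient flows (see [8]). The difficulty here is to produce the valley as the squared norm of a monotone mapping. We use logarithmic cutoffs for this, as in the local flexibility theory of Bär and Hanke [9]. The results for definable data use the gradient conjecture at infinity, proved by Grandjean [10] for semialgebraic functions and by Do, Jentzen, and Kuckuck [11] in general.

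Section II collects the background. Section III treats unconstrained monotone problems, Section IV treats constrained problems, and Section V concludes. The longer proofs are in the Appendix.

## II. Mathematical Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{col}$ for stacking, and $\operatorname{sym}M=(M+M^\top)/2$. The letters $c$ and $C$ denote positive constants that may change between lines.

### A. The Three Realizations

Let $S:\mathbb R^N\to\mathbb R^N$ be $\mathcal C^1$ and $V=\frac12\|S\|^2$, so that $\nabla V=\nabla S^\top S$. The exponential, finite-time, fixed-time, and prescribed-time decay laws are

$$\sigma(V,t)=kV,\qquad kV^\alpha,\qquad kV^\alpha+k'V^{\alpha'},\qquad \frac{kV}{T-t},\tag{1}$$

with $k,k',T>0$ and $0<\alpha<1<\alpha'$. HGD, ND, and GD are, respectively,

$$\dot z=-\frac{\sigma\,\nabla V}{\|\nabla V\|^2},\qquad \dot z=-\frac{\sigma}{2V}\nabla S^{-1}S,\qquad \dot z=-\frac{\sigma}{2mV}S.\tag{2}$$

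The first two give $\dot V=-\sigma$. The third gives $\dot V\le-\sigma$ wherever $\operatorname{sym}\nabla S\succeq mI$ [1, Sec. III].

### B. Convergence or Escape

Every HGD trajectory is a reparameterized solution of

$$\dot\xi(\tau)=-\nabla V(\xi(\tau)).\tag{3}$$

When solutions are not unique, our statements concern all of them.

**Lemma II.1 (Dichotomy).** *Suppose $S$ has exactly one zero $z^\star$ and $\nabla V\neq0$ elsewhere. Every maximal solution of (3) is defined on $[0,\infty)$, and either converges to $z^\star$ or escapes, meaning $\|\xi\|\to\infty$.*

*If no solution escapes, HGD converge to $z^\star$ from every initial condition with the chosen decay law. If a solution escapes and $\inf V(\xi)>0$, the corresponding HGD trajectory tends to infinity in finite time under every law in (1).*

*Proof.* The bound $\int\|\dot\xi\|^2d\tau\le V(\xi(0))$ gives completeness. Near a cluster point other than $z^\star$, the speed would lie between two positive constants for an infinite total time, contradicting this bound. So $z^\star$ is the only possible cluster point, and continuity of $\xi$ gives the dichotomy.

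A bounded HGD trajectory continues until $V$ tends to zero, and hence tends to $z^\star$. An escaping orbit is exhausted when the solution of $\dot V=-\sigma$ reaches $\inf V(\xi)$. This takes finite time if the infimum is positive. ∎

### C. Definable Data

*Definable* means definable in one fixed o-minimal expansion of the real field. Semialgebraic functions are definable, and by Wilkie's theorem [12] one may also admit $\exp$ and $\log$. Compositions and derivatives of definable functions are definable.

**Lemma II.2 (Finite Spherical Length [11, Thm. 1.1]).** *Let $V:\mathbb R^N\to\mathbb R$ be definable and $\mathcal C^1$, and let $\xi$ solve (3) on $[0,\infty)$ with $\|\xi\|\to\infty$. Then $\xi/\|\xi\|$ has finite length on some interval $[\tau_0,\infty)$.*

## III. Minimax and Nash Equilibrium Problems

### A. Problem Statement and Preliminaries

Here $S$ is a gradient, the saddle mapping $\operatorname{col}(\nabla_xJ,-\nabla_yJ)$ of a minimax problem, or the pseudogradient of a game.

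**Assumption III.1.** The mapping $S\in\mathcal C^1$ is monotone, has a zero $z^\star$, and has an everywhere invertible Jacobian.

The next lemma collects standard consequences of monotonicity.

**Lemma III.2.** *Under Assumption III.1, the zero is unique and*

$$\langle S,\nabla V\rangle\ge0,\qquad \langle S(z),z\rangle\ge c\|z\|-C(1+\|S(z)\|).\tag{4}$$

*ND converge from every $z(0)$ with the chosen law. If $\operatorname{sym}\nabla S\succ0$, so do GD, with $m$ the smallest eigenvalue of $\operatorname{sym}\nabla S$ over the ball $\|z-z^\star\|\le\|z(0)-z^\star\|$.*

*Proof.* The first inequality reads $S^\top\nabla S\,S\ge0$. The mapping $S$ has a continuous local inverse $S^{-1}$ on a ball $\|y\|\le c$, with $S^{-1}(0)=z^\star$, and monotonicity gives $\langle S(z)-y,z-S^{-1}(y)\rangle\ge0$. Taking $y=cz/\|z\|$ gives the second inequality. If $S(z)=0$, taking $y=\epsilon(z-z^\star)$ with $\epsilon\downarrow0$ gives $z=z^\star$.

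Along ND, $S(z(t))=\theta(t)S(z(0))$ with $\theta$ decreasing from $1$. Monotonicity gives $\langle S(z(0)),z(t)-z(0)\rangle\le0$. Hence $\langle S(z),z\rangle$ is bounded above, and $z$ is bounded by (4). Along GD, $\|z-z^\star\|$ does not increase. Both trajectories therefore continue until $V$ tends to zero. ∎

### B. Escape in Finite Time

For $x,y\in\mathbb R^3$, let $f(x)=\sqrt{1+\|x\|^2}$, $Kx=(-x_2,x_1,0)$, and

$$J_0(x,y)=f(x)-f(y)+x^\top Ky,\qquad S_0(x)=\nabla f(x)+Kx.\tag{5}$$

**Theorem III.3 (Escape).** *For every $\epsilon>0$ there is a real-analytic $J:\mathbb R^3\times\mathbb R^3\to\mathbb R$ with a saddle point, a bounded Hessian, and*

$$\nabla^2_{xx}J\succ0\succ\nabla^2_{yy}J,\qquad\|\nabla J-\nabla J_0\|<\epsilon$$

*everywhere, such that the following holds. Let $S$ be either the saddle mapping of $J$ on $\mathbb R^6$ or the mapping $x\mapsto\nabla_xJ(x,x)$ on $\mathbb R^3$. Then:*

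*(i) $S$ is Lipschitz, has a zero, and satisfies $\operatorname{sym}\nabla S\succ0$. Hence ND and GD converge from every initial condition, as in Lemma III.2.*

*(ii) From a nonempty open set of initial conditions, the solutions of (3) escape, and HGD tend to infinity in finite time under every law in (1).*

*Proof sketch.* By (4), the velocity of an HGD orbit has nonpositive inner product with both $\nabla V$ and $S$. For $S_0$, a narrowing helix satisfies both conditions strictly, because its rotation against $Kx$ compensates for its climb. We change the Jacobian near the helix, keeping the values of $S_0$ on it, so that the helix becomes an orbit. A second perturbation makes a tube around it forward invariant, and this property survives analytic approximation. Appendix A gives the full argument. ∎

The mapping on $\mathbb R^3$ is the pseudogradient of a game with three scalar players, whose costs $\int_0^{x_i}S_i\,dx_i$ are strictly convex in their own decisions. Its product with an identity mapping gives an example for every $N>3$. The theorem does not contradict [1], whose guarantee in this setting is local.

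### C. Global Convergence

The winding in the construction is necessary.

**Lemma III.4 (Escape Requires Winding).** *Let $\xi$ be a $\mathcal C^1$ curve with $\|\xi\|\to\infty$. Suppose there are bounded vectors $Y(\tau)$ with*

$$\langle Y,\dot\xi\rangle\le0,\qquad\langle Y,\xi\rangle\ge c\|\xi\|-C.$$

*Then $\xi/\|\xi\|$ has infinite length on every tail $[\tau_0,\infty)$.*

*Proof.* Write $\xi=R\omega$ with $\|\omega\|=1$. For large $\tau$ we have $\langle Y,\omega\rangle\ge c/2$, while $\dot R\langle Y,\omega\rangle+R\langle Y,\dot\omega\rangle\le0$. Hence $\frac{d}{d\tau}\log R\le C\|\dot\omega\|$, and $\log R\to\infty$. ∎

**Theorem III.5 (No Escape).** *Under Assumption III.1, HGD converge to $z^\star$ from every initial condition with the chosen decay law if (i) $N\le2$, (ii) $S$ is a gradient, or (iii) $S$ is definable.*

*Proof.* By Lemma II.1 it suffices to exclude escape.

For (ii), write $S=\nabla J$. The convex function $J$ has a unique minimizer and therefore compact sublevel sets. By (4) it does not increase along (3). This also covers $N=1$.

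For (iii), $Y=S(\xi)$ is bounded along (3), so (4) and Lemma III.4 apply to any escaping solution. This contradicts Lemma II.2.

The case $N=2$ is proved in Appendix B. ∎

Thus dimension three is minimal for monotone mappings, and definability cannot be replaced by analyticity. Since $J_0$ is semialgebraic, HGD converge globally on it. An arbitrarily small uniform change of its gradient destroys this property.

## IV. Constrained Problems

### A. Problem Setup

Consider the variational inequality with operator $F$ on $\{x\in\mathbb R^n:g(x)\le0,\ Ax=b\}$. Taking $F$ to be a gradient, a saddle mapping, or a pseudogradient gives the constrained optimization, minimax, and GNE problems of [1].

**Assumption IV.1.** The operator $F\in\mathcal C^1$ is $m$-strongly monotone, each $g_j\in\mathcal C^2$ is convex, $A$ has full row rank, and some $\bar x$ satisfies $A\bar x=b$ and $g(\bar x)<0$.

Fix $\varepsilon>0$. Let $z=\operatorname{col}(x,\lambda,\mu)$ and

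$$\ell_j=\tfrac12\Big(\lambda_j+\sqrt{\lambda_j^2+\varepsilon^2}\Big),\qquad\varrho_j=\sqrt{\lambda_j^2+g_j(x)^2+\varepsilon^2}.$$

The stationarity mapping of [1] is $S=\operatorname{col}(r,s,e)$, where

$$r=F(x)+\nabla g(x)^\top\ell+A^\top\mu,\qquad s_j=\varrho_j-\lambda_j+g_j(x),\qquad e=Ax-b.\tag{6}$$

Under Assumption IV.1 it has a unique zero $z^\star_\varepsilon$, whose primal part is $O(\varepsilon)$-close to the solution [1, Lemma IV.5 and Secs. V–VI].

**Remark IV.2 (Compactness Cannot Give a Global Result).** Suppose the feasible set is bounded and there is at least one inequality. Let $\hat x$ minimize $\max_jg_j$ on $\{Ax=b\}$. Then $\nabla g(\hat x)^\top\omega+A^\top\nu=0$ for some probability vector $\omega$ and some $\nu$. Along the curve $x=\hat x$, $\ell=\mathbf1+k\omega$, $\mu=k\nu$, the mapping $S$ stays bounded as $k\to\infty$. So $V$ has unbounded sublevel sets for every such problem.

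### B. Results

The mapping (6) need not be monotone, but a rescaling of its blocks satisfies the analogue of (4). With $\ell_j'=d\ell_j/d\lambda_j\in(0,1)$, define

$$Y=\operatorname{col}(r,-\hat s,-e),\qquad \hat s_j=\frac{(\varrho_j+g_j)\,s_j}{\varrho_j\,\ell_j'}.$$

**Lemma IV.3.** *Under Assumption IV.1,*

$$D:=\langle Y,\nabla V\rangle\ge m\|r\|^2+\frac{\varepsilon^2}{2}\sum_j\frac{s_j^2}{\varrho_j^2},\tag{7}$$

*and $\nabla V$ vanishes only at $z^\star_\varepsilon$. On each sublevel set of $V$, the field $Y$ is bounded and $\langle Y,z\rangle\ge c\|z\|-C$.*

The proof is in Appendix C.

**Theorem IV.4 (Global Convergence Under Convex Constraints).** *Let Assumption IV.1 hold, and suppose that either*

*(i) $F$ and $g$ are definable, or*

*(ii) $F=\nabla J$ and the feasible set is bounded.*

*Then HGD for (6) converge to $z^\star_\varepsilon$ from every initial condition with the chosen decay law.*

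*Proof sketch.* In case (i), Lemmas IV.3 and III.4 force an escaping solution to wind, which Lemma II.2 forbids. In case (ii), we add a logarithmic correction to the negative Lagrangian. By (7), the growth of the result is at most a multiple of the decrease of $V$, and Slater's condition then bounds the multipliers. Appendix D gives the full argument. ∎

Case (ii) removes the threshold $c^*$ from [1, Cor. IV.9] with no added hypothesis. For definable data, case (i) removes both the threshold and the bounded feasible set from [1, Cor. V.2 and Thm. VI.2]. The centralized feedback $\dot z=-k\nabla V/(T-t)$ of [2] traverses the whole orbit of (3) on $[0,T)$. In either case, it too reaches $z^\star_\varepsilon$ at time $T$ from every initial condition.

### C. Illustrative Example: Cournot Competition

The game of [1, Sec. VI] has four firms and two decoupled markets, with a supply target of $12$ in the first and a capacity of $4$ in the second. Nonnegativity of production is omitted there. Restoring it gives ten constraints in $\mathbb R^8$, so the full-row-rank condition fails.

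The threshold result does not help either. Place the variables of the first market at their smoothed solution, and let each firm supply $0.8$ to the second. The five constraints of that market then all equal $-0.8$. Their multipliers can tend to infinity with $r=0$, and then $V\to\frac52(0.8)^2=1.6$. Hence $c^*\le1.6$, whereas the initial equality residual $11.2$ used in [1] already gives $V>62$. The data are affine and Slater's condition holds, so Theorem IV.4(i) covers this initial condition and all others.

## V. Conclusions

The realization with the weakest pointwise hypotheses is the only one of the three that can fail on a solvable problem with $\operatorname{sym}\nabla S\succ0$. Failure requires at least three dimensions, a non-gradient mapping, and non-definable data. Under convex constraints, the restriction on the initial residual is unnecessary for optimization and for definable games. We have not determined whether it is necessary for non-definable constrained games. We also claim no bound on the third derivatives in Theorem III.3, and no result for discretizations.

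## Appendix

### A. Proof of Theorem III.3

Call $J$ *skew* if $J(y,x)=-J(x,y)$, and set $S_J(x)=\nabla_xJ(x,x)$ and $V_J=\frac12\|\nabla J\|^2$. The function $V_J$ is the OLF of the saddle mapping. For skew $J$, differentiation at a diagonal point $(x,x)$ gives

$$\nabla J=\begin{bmatrix}S_J\\-S_J\end{bmatrix},\qquad\nabla^2J=\begin{bmatrix}P&B\\-B&-P\end{bmatrix},\qquad\nabla V_J=\begin{bmatrix}\nabla S_J^\top S_J\\ \nabla S_J^\top S_J\end{bmatrix},\tag{8}$$

where $P$ and $B$ are the symmetric and antisymmetric parts of $\nabla S_J$. The function $J_0$ is skew, with $S_{J_0}=S_0$.

*Step 1: The helix.* For $h>0$, let

$$\gamma(h)=\Big(\tfrac2h\cos\tfrac{h^3}{3},\ -\tfrac2h\sin\tfrac{h^3}{3},\ h\Big),\qquad\varphi(h)=f(\gamma(h))=\sqrt{1+h^2+4/h^2}.$$

This curve is properly embedded, and $\|\gamma\|\ge2$. We have $\varphi>h$, $\varphi'<1$, and $\nabla f(x)\perp Kx$. Therefore

$$\|S_0(\gamma)\|^2=1-\frac1{\varphi^2}+\frac4{h^2}>1,\qquad\frac d{dh}\|S_0(\gamma)\|^2<-\frac6{h^3},\qquad\langle S_0(\gamma),\gamma'\rangle=\varphi'-4<0.\tag{9}$$

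Let $a=\gamma'/\|\gamma'\|$ and $v=S_0(\gamma)/\|S_0(\gamma)\|$. Both have a positive third coordinate, so $-1<\langle a,v\rangle<0$. The bounds $\|\gamma'\|\ge\max\{1,2h,|\varphi'|\}$ and $\|S_0(\gamma)\|\ge\max\{1,2/h\}$ show that $\langle a,v\rangle\to0$ as $h\to0$ and as $h\to\infty$. Hence the matrix $Q=[a\ v\ w]$, with $w=a\times v/\|a\times v\|$, has a bounded inverse.

Put $M_0=\nabla S_0(\gamma)$, so that $\|M_0\|\le2$, and

$$c_1=a^\top M_0a,\qquad c_2=-v^\top M_0a,\qquad c_3=w^\top M_0a.$$

Then $c_1>0$ because $\nabla^2f\succ0$, and $c_2>0$ by (9). Define a smooth bounded matrix $M(h)$ by

$$Q^\top MQ=\begin{bmatrix}c_1&c_2&-c_3\\-c_2&-c_2\langle a,v\rangle&0\\c_3&0&1\end{bmatrix}.$$

The symmetric part, first column, and second row of this identity give, respectively,

$$\operatorname{sym}M\succ0,\qquad Ma=M_0a,\qquad M^\top v=-c_2a.\tag{10}$$

*Step 2: Making the helix an orbit.* For $x_3>0$ let $E(x)=(M(x_3)-M_0(x_3))(x-\gamma(x_3))$. On $\gamma$ we have $E=0$ and, by (10), $\nabla E=M-M_0$. The function

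$$\Delta(x,y)=\big\langle E\big(\tfrac{x+y}2\big),\,x-y\big\rangle$$

is skew and has $S_\Delta=E$. It vanishes together with its gradient on the curve $\Gamma=(\gamma,\gamma)$.

Let $\mathcal H$ be the open convex set of symmetric $6\times6$ matrices with positive definite upper-left block, negative definite lower-right block, and norm below $C_0$. By (8) and (10), for large $C_0$ we have $\nabla^2J_0\in\mathcal H$ everywhere and $\nabla^2(J_0+\Delta)\in\mathcal H$ on $\Gamma$.

Choose a closed tubular neighborhood

$$\mathcal N=\{\Gamma(h)+\nu:\ \nu\perp\Gamma'(h),\ \|\nu\|\le\delta_0(h)\},\qquad0<\delta_0\le1,$$

with $\delta_0$ continuous and so small that $h$ and $\nu$ are smooth functions near $\mathcal N$ and $\nabla^2(J_0+\Delta)\in\mathcal H$ on $\mathcal N$. This set misses the unit ball. Put $d=\|\nu\|$ and $n=\nu/d$. Both $h$ and $d$ are invariant under exchanging $x$ and $y$. Off $\Gamma$,

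$$\nabla d=n,\qquad(\nabla^2d)\,n=0,\qquad\nabla^2d=O(1/d).$$

In this subsection, the constant in $O(\cdot)$ may be a locally bounded function of $h$.

Let $\{\pi_k\}_{k\ge1}$ be a smooth, locally finite partition of unity on $(0,\infty)$ with compact supports. Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$. For $0<\delta_k<\frac12\min_{\operatorname{supp}\pi_k}\delta_0$, set $\chi_k=\beta(\log d/\log\delta_k)$. This function equals $1$ for $d\le\delta_k^2$, vanishes for $d\ge\delta_k$, and satisfies

$$d\|\nabla\chi_k\|+d^2\|\nabla^2\chi_k\|=O(1/|\log\delta_k|).$$

Since $\Delta=O(d^2)$ and $\nabla\Delta=O(d)$, the product rule shows that

$$\nabla^2(\pi_k\chi_k\Delta)-\pi_k\chi_k\nabla^2\Delta\to0,\qquad\nabla(\pi_k\chi_k\Delta)\to0\tag{11}$$

uniformly as $\delta_k\to0$.

Let $\vartheta>0$ be the smaller of the distances from $\nabla^2J_0$ and $\nabla^2(J_0+\Delta)$ to the complement of $\mathcal H$. It is continuous on $\mathcal N$. Choose $\delta_k$ so that the two expressions in (11) have norms below $2^{-k}\vartheta$ and $2^{-k}\epsilon/3$. Set

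$$\chi=\sum_k\pi_k\chi_k,\qquad J_1=J_0+\chi\Delta,$$

with $J_1=J_0$ outside $\mathcal N$. Then $\nabla^2J_1$ differs by less than $\vartheta$ from $(1-\chi)\nabla^2J_0+\chi\nabla^2(J_0+\Delta)$. By convexity of $\mathcal H$, we get $\nabla^2J_1\in\mathcal H$ everywhere.

The function $J_1$ is smooth and skew, and it equals $J_0+\Delta$ near $\Gamma$. By (8)–(10), the vector $\nabla V_{J_1}(\Gamma(h))$ is parallel to $\Gamma'(h)$, and

$$\zeta(h):=\nabla J_1(\Gamma(h))=\operatorname{col}(S_0(\gamma),-S_0(\gamma))$$

satisfies $\|\zeta\|^2>2$.

*Step 3: An invariant tube.* We use positive smooth functions $\eta(h)$ and $\delta(h)$. Such a function and its first two derivatives can be made smaller than any given positive continuous function, by summing the $\pi_k$ with small positive coefficients. Require $2\delta<\delta_0$ and $|\delta'|,|\delta''|\le1$.

Let $\psi$ be smooth and supported in $(1/2,2)$, with $\psi(u)=u$ near $u=1$. Define

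$$q=\eta(h)\langle S_0(\gamma(h)),x-y\rangle,\qquad\rho=\delta(h)\,\psi\big(d/\delta(h)\big),\qquad J_2=J_1+q\rho.$$

Then $J_2$ is smooth and skew. Write $\bar\eta=\eta+|\eta'|+|\eta''|$. On the support of $\rho$ we have $x-y=O(\delta)$, and so

$$q=O(\bar\eta\delta),\quad\nabla q,\nabla^2q=O(\bar\eta),\quad\rho=O(\delta),\quad\nabla\rho=O(1),\quad\nabla^2\rho=O(1/\delta),$$

with constants independent of $\eta$ and $\delta$. Hence $\nabla^2(q\rho)=O(\bar\eta)$ and $\nabla(q\rho)=O(\bar\eta\delta)$. Fix $\eta$ so small that $\nabla^2J_2\in\mathcal H$ everywhere, for every such $\delta$.

Consider the closed tube $\mathcal T=\{d\le\delta(h)\}$. Near its boundary we have $\rho=d$ and $\nabla q=\eta\zeta+O(\delta)$. Using $(\nabla^2d)n=0$, we obtain on $\partial\mathcal T$

$$n^\top\nabla^2(qd)\,\zeta=\eta\big(\langle n,\zeta\rangle^2+\|\zeta\|^2\big)+O(\delta).$$

Moreover,

$$\nabla V_{J_2}=\nabla^2J_2\nabla J_2=\nabla V_{J_1}(\Gamma(h))+\nabla^2(qd)\,\zeta+O(\delta),$$

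and the first term on the right is orthogonal to $n$ by Step 2. Therefore

$$\big\langle\nabla(d-\delta(h)),\nabla V_{J_2}\big\rangle\ge2\eta-O(\delta+|\delta'|)\quad\text{on }\partial\mathcal T.$$

Also $\|\nabla J_2\|\ge\sqrt2-O(\delta)$ on $\mathcal T$. For a suitably small $\delta$, we thus have $\|\nabla(q\rho)\|<\epsilon/3$, and $J=J_2$ satisfies:

- (a) $\nabla^2J\in\mathcal H$ and $\|\nabla J-\nabla J_0\|<\epsilon$ on $\mathbb R^6$;
- (b) $\langle\nabla(d-\delta(h)),\nabla V_J\rangle>0$ on $\partial\mathcal T$;
- (c) $\|\nabla J\|>1$ on $\mathcal T$;
- (d) $\langle S_J(x),x\rangle>0$ for $\|x\|=1/2$.

Property (d) holds because $J_2=J_0$ on the unit ball.

*Step 4: Analyticity.* Properties (a)–(d) are open conditions on the first two derivatives, imposed on closed sets. They therefore persist when these derivatives change by less than some positive continuous function, which we may take symmetric in $x$ and $y$. By Whitney's theorem [13], a $\mathcal C^2$ function can be approximated, together with its first two derivatives, by a real-analytic function within any positive continuous tolerance. Let $\hat J$ approximate $J_2$ in this way. Then $J(x,y)=\frac12(\hat J(x,y)-\hat J(y,x))$ is real-analytic and skew, and it satisfies (a)–(d).

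*Step 5: Conclusion.* By (d) and Brouwer's theorem, $S_J$ has a zero $x^\star$. By (8) and (a), the point $(x^\star,x^\star)$ is a saddle point, and both mappings in the theorem are Lipschitz with $\operatorname{sym}\nabla S\succ0$. This proves (i).

By (b), the tube $\mathcal T$ is forward invariant for the gradient flow of $V_J$. By (c), $V_J>1/2$ on $\mathcal T$. Lemma II.1 now gives (ii) on the interior of $\mathcal T$.

Finally, by (8), a solution $\xi$ of (3) for $S_J$ lifts to the solution $(\xi,\xi)$ for $V_J$. So (ii) holds for $S_J$ on the open set $\{x:(x,x)\in\operatorname{int}\mathcal T\}$, which contains $\gamma$. ∎

### B. Proof of Theorem III.5 for $N=2$

Suppose $\xi$ escapes, and put $y=S(\xi)$. Then $\|y\|$ is strictly decreasing. Choose $\tau_k\to\infty$ along which $y\to y_\infty$ and $\xi/\|\xi\|\to\omega$. By (4), $\langle y_\infty,\omega\rangle>0$.

*Step 1: The curve $y$ avoids the ray through $y_\infty$.* Otherwise $y(\tau_0)=\kappa y_\infty$ for some $\tau_0$, necessarily with $\kappa>1$. Divide

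$$\langle y(\tau_k)-y(\tau_0),\xi(\tau_k)-\xi(\tau_0)\rangle\ge0$$

by $\|\xi(\tau_k)\|$ and pass to the limit. This gives $(1-\kappa)\langle y_\infty,\omega\rangle\ge0$, a contradiction.

So the polar angle $\theta$ of $y$, measured from $y_\infty$, is a $\mathcal C^1$ function with values in $(0,2\pi)$. Choose the orientation so that $\inf\theta=0$.

*Step 2: Record times.* Let $\theta_*(\tau)=\min_{[0,\tau]}\theta$ and $\mathcal R=\{\tau:\theta(\tau)=\theta_*(\tau)\}$. This set is closed and contains $0$. It is unbounded because the infimum of $\theta$ is not attained. Let $u(\theta)$ be the unit vector of angle $\theta$, and put $\Phi=\langle u(\theta_*),\xi\rangle$, which is locally Lipschitz.

By (4), $\langle y,\dot\xi\rangle\le0$. Hence $\dot\Phi\le|\dot\theta_*|\,\|\xi\|$ almost everywhere on $\mathcal R$. On a component $(\tau_1,\tau_2)$ of the complement of $\mathcal R$, the function $\theta_*$ is constant and $y(\tau_2)$ is a shorter positive multiple of $y(\tau_1)$. Monotonicity then gives $\Phi(\tau_2)\le\Phi(\tau_1)$. Consequently,

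$$\Phi(\tau)\le\Phi(0)+\int_{\mathcal R\cap[0,\tau]}|\dot\theta_*|\,\|\xi\|\,d\tau',\qquad\tau\in\mathcal R.$$

On $\mathcal R$ we have $\Phi=\langle y,\xi\rangle/\|y\|\ge c\|\xi\|-C$, by (4) and $0<\|y_\infty\|\le\|y\|\le\|y(0)\|$. Since $\int|\dot\theta_*|\le2\pi$, Grönwall's inequality bounds $\|\xi\|$ on the unbounded set $\mathcal R$. This contradicts escape. ∎

### C. Proof of Lemma IV.3

Put $u_j=\varrho_j+g_j$ and $w_j=\varrho_j-\lambda_j$. Direct computation gives

$$u_j=\lambda_j+s_j>0,\qquad w_j=s_j-g_j>0,\qquad2u_jw_j=s_j^2+\varepsilon^2,\tag{12}$$

together with $\partial s_j/\partial g_j=u_j/\varrho_j$ and $\partial s_j/\partial\lambda_j=-w_j/\varrho_j$.

*Step 1: Dissipation.* Let $H=\nabla F+\sum_j\ell_j\nabla^2g_j$, so that $\operatorname{sym}H\succeq mI$. Then

$$\nabla_xV=H^\top r+\sum_j\ell_j'\hat s_j\nabla g_j+A^\top e,\qquad\partial_{\lambda_j}V=\ell_j'\langle\nabla g_j,r\rangle-\frac{w_js_j}{\varrho_j},\qquad\nabla_\mu V=Ar.$$

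The cross terms cancel in $\langle Y,\nabla V\rangle$, leaving

$$D=r^\top Hr+\sum_j\frac{u_jw_js_j^2}{\varrho_j^2\ell_j'}.$$

Now (12) gives (7). If $\nabla V=0$, then $r=0$ and $s=0$ by (7). Hence $A^\top e=0$, and so $e=0$.

*Step 2: Bounds on a sublevel set.* On such a set $r$, $s$, and $e$ are bounded. By (12), $\lambda_j$ is bounded below, so $\ell_j'$ is bounded away from zero. Since $0<u_j/\varrho_j<2$, the field $Y$ is bounded.

For $\lambda_j$ above a large constant, (12) gives $w_j=O(1/\lambda_j)$. Also $\ell_j=\lambda_j+O(1/\lambda_j)$ and $\ell_j'=1+O(\lambda_j^{-2})$. Therefore

$$g_j=s_j+O(1/\lambda_j),\qquad\hat s_j=s_j\big(1+O(1/\lambda_j)\big),\tag{13}$$

and $\ell_jg_j-\lambda_j\hat s_j$ is bounded. For the remaining values of $\lambda_j$, both $\lambda_j$ and $\ell_j$ are bounded, and convexity gives $g_j\ge-C(1+\|x\|)$. In all cases,

$$\ell_jg_j-\lambda_j\hat s_j\ge-C(1+\|x\|).\tag{14}$$

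*Step 3: Slater's condition.* Choose $\kappa>0$ such that $g(x')\le-\kappa\mathbf1$ whenever $\|x'-\bar x\|\le\kappa$. Take $x'=\bar x-\kappa A^\top\mu/\|A^\top\mu\|$, or $x'=\bar x$ if $\mu=0$. Strong monotonicity and convexity give

$$\langle r,x-x'\rangle\ge m\|x-x'\|^2+\langle F(x'),x-x'\rangle+\sum_j\ell_j(g_j(x)+\kappa)+\langle\mu,e\rangle+\kappa\|A^\top\mu\|.$$

Since $r$ and $x'$ are bounded, combining this with (14) yields

$$\langle Y,z\rangle\ge\frac m2\|x\|^2+\kappa\sum_j\ell_j+\kappa\|A^\top\mu\|-C.$$

The claim follows from $\ell_j\ge|\lambda_j|-C$ and the full row rank of $A$. ∎

### D. Proof of Theorem IV.4

By Lemmas II.1 and IV.3, it suffices to show that no solution $\xi=\operatorname{col}(x,\lambda,\mu)$ of (3) escapes. Each solution stays in a sublevel set of $V$.

*Case (i).* The function $V$ is definable and $\mathcal C^1$. By Lemma IV.3, an escaping solution would satisfy the hypotheses of Lemma III.4, contradicting Lemma II.2.

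*Case (ii).* By (12), the solution satisfies $g(x)\le C\mathbf1$ and $\|Ax-b\|\le C$. These inequalities define a closed convex set with the same recession cone as the feasible set, so it is compact. Hence $x$ is bounded, and $|g_j(x)|\le G$ for some $G>0$.

*Step 1: A scalar estimate.* Put $\lambda_0=\varepsilon^2/(2G)$ and

$$g_0(\lambda)=-\frac{\varepsilon^2}{2\max\{\lambda,\lambda_0\}}\in[-G,0).$$

We claim that, along the solution,

$$\big|\ell_j'\,(g_j-g_0(\lambda_j))-\hat s_j\big|\le C|s_j|/\varrho_j.\tag{15}$$

Drop the index, and regard $s$ as a function of $(\lambda,g)$. It satisfies $s(\lambda,g_0(\lambda))=0$ for $\lambda\ge\lambda_0$.

For large $\lambda$, we have $\partial s/\partial g=1+O(1/\lambda)$ on $|g|\le G$. Thus $g-g_0=s(1+O(1/\lambda))$, and (15) follows from (13) and $\varrho\le C\lambda$.

The remaining values of $\lambda$ lie in a compact interval, on which $\partial s/\partial g\ge c$ for $|g|\le G$. If $\lambda\ge\lambda_0$, this gives $|s|\ge c|g-g_0|$. If $\lambda<\lambda_0$, then $g\ge g_0=-G$, and $s(\lambda,g_0)\ge0$ because $s$ decreases in $\lambda$. So the same bound holds. Since $\varrho$ is bounded and $|\hat s|\le C|s|$ on this interval, (15) follows.

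*Step 2: A second Lyapunov function.* Define

$$L=J(x)+\langle\ell,g(x)\rangle+\langle\mu,e\rangle,\qquad W=-L+\sum_j\int_0^{\lambda_j}\ell'(v)\,g_0(v)\,dv.$$

Using $\langle Y,\dot\xi\rangle=-D$, we compute

$$\dot W=-D-2\langle r,\dot x\rangle-\sum_j\big[\ell_j'(g_j-g_0(\lambda_j))-\hat s_j\big]\dot\lambda_j.$$

By (7) and (15),

$$\dot W\le-D+C\sqrt D\,\|\dot\xi\|\le\tfrac{C^2}4\|\dot\xi\|^2=-\tfrac{C^2}4\dot V.$$

Hence $W$ is bounded above along the solution.

*Step 3: Bounded multipliers.* The function $L$ is convex in $x$ with gradient $r$. With $\kappa$ as in Appendix C,

$$L\le J(\bar x)+\langle\ell,g(\bar x)\rangle+\langle r,x-\bar x\rangle\le C-\kappa\sum_j\ell_j.$$

The integrals in $W$ grow at most logarithmically in $\lambda_j$, while $\ell_j\ge\max\{\lambda_j,0\}$ and $\lambda_j$ is bounded below. The upper bound on $W$ therefore bounds $\lambda$. Finally, $A^\top\mu=r-\nabla J-\nabla g^\top\ell$ bounds $\mu$, so $\xi$ does not escape. ∎

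## References

[1] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Optimization via a control-centric framework," arXiv:2510.05455.

[2] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Prescribed-time distributed generalized Nash equilibrium seeking," arXiv:2603.16865.

[3] D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls, and T. Graepel, "The mechanics of n-player differentiable games," in *Proc. ICML*, 2018.

[4] J. Abernethy, K. A. Lai, and A. Wibisono, "Last-iterate convergence rates for min-max optimization," arXiv:1906.02027.

[5] E. Gorbunov, N. Loizou, and G. Gidel, "Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity," arXiv:2110.04261.

[6] K. Liu and J. Hu, "Fischer–Burmeister-based multiplier dynamics in inequality-constrained optimization," arXiv:2611.02991.

[7] R. Hoteit, V. Centorrino, E. C. Balta, and J. Lygeros, "Inequality-constrained optimization via sliding mode control," arXiv:2611.19683.

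[8] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[9] C. Bär and B. Hanke, "Local flexibility for open partial differential relations," *Comm. Pure Appl. Math.*, vol. 75, 2022.

[10] V. Grandjean, "On the limit set at infinity of a gradient trajectory of a semialgebraic function," *J. Differential Equations*, vol. 233, 2007.

[11] T. Do, A. Jentzen, and B. Kuckuck, "On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials," arXiv:2610.29211.

[12] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[13] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934.
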